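# A Direct Proof of the Corrected Tube Bounds for Contraction $\mathcal L_1$-Adaptive Control using Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Gahlawat et al. [1]: their $\mathcal{CL}_1$-$\mathcal{GP}$ controller, with its first-order filter and under prior Lipschitz bounds, keeps an uncertain system in a tube around a planned trajectory with probability at least $1-\delta$. The theorem is false as printed, and we prove it with two corrections. The constant representing the feedback gain must actually bound that gain, and the time-varying parameter must have speed at most one. The other formulas, the tube radii and the confidence level are unchanged. The proof consists of three differential inequalities along the actual trajectory and a covering argument. It uses no reference system and no continuity estimate for the posterior variance.

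## 1 Introduction

A controller that relies on a learned model must remain safe while that model is inaccurate. The $\mathcal{CL}_1$-$\mathcal{GP}$ controller of [1] combines three elements for this purpose. A Gaussian process (GP) estimates the uncertainty, a contraction-based feedback tracks the plan, and an $\mathcal L_1$ adaptive input compensates for the learning error. The resulting safety certificate is [1, Thm. 3.2].

The existing proof rests on two long arguments. The first bounds the learning error and its gradients, using moduli of continuity for three families of posterior variances. The second is [2, Thm. 5.1], which introduces an ideal reference system, bounds its distance from the plan, and then compares it with the actual closed loop. This comparison involves a geodesic joining two moving closed-loop states.

### 1.1 Our Contributions

We prove the certificate without using any lemma or theorem of [1] or [2]. Two observations shorten the argument.

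- **The reference system is unnecessary.** The uncompensated input, after adding a multiple of the prediction error, satisfies a stable first-order equation. Inserting the resulting bound into the contraction inequality gives exactly the radii of [1]. One of the three tuning conditions is not needed, and another can be weakened.
- **Continuity of the variances is unnecessary.** The controller uses only suprema of the error bounds. The variance at a grid point therefore never has to be compared with the variance elsewhere.

We also close a gap. The proof in [1] intersects three events of probability $1-\delta$, which by itself justifies only $1-3\delta$. We obtain $1-\delta$ when the prior Lipschitz bounds hold almost surely. We obtain it too when they are only a condition on the sample, unless the input is scalar and the grid is a single point.

The printed statement needs two corrections, as Section 4 shows by counterexamples. We require the parameter $\xi$ to satisfy $\|\dot\xi\|\le1$, and we require the constant $\Delta_{\delta_u}$ to bound the feedback gain. Lemma 3.1 supplies a value that always does so. The value printed in [1] is covered whenever it is such a bound, and we claim nothing for it otherwise. The filter is the first-order filter of [2], and the Lipschitz constants have the meaning they carry in the proofs of [1].

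### 1.2 Related Work

The controller and its constants come from [1, 2], and we know of no other proof of their certificate. The Riemannian energy was used as a control Lyapunov function in [6] and for disturbance tubes in [7]. The observation that matched terms preserve a contraction metric appears in [8]. Our Lyapunov estimate for the predictor is standard in $\mathcal L_1$ theory [5, 2], as is the idea of expressing the filtered estimation error through the prediction error. The works closest to our approach are [9, 10], which bound the tracking error directly for different controllers with piecewise-constant estimators.

On the learning side, the passage from a grid to a compact set follows [4, 3], and the Lipschitz bound for the posterior mean is that of [3, 1]. Apart from textbook facts about geodesics, GP conditioning and the projection operator, the only result we quote is Šidák's inequality [11].

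## 2 Preliminaries and Problem Statement

The system is
$$
\dot x=f(x)+B(x)\big(u+h(\xi,x)\big),\qquad x(0)=x_0, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, known parameter $\xi(t)\in\mathbb R^l$ and unknown function $h$. Fix compact convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal X_\xi\subset\mathbb R^l$, and write $z=(\xi,x)\in\mathcal Z=\mathcal X_\xi\times\mathcal X$. Norms are Euclidean or induced. The extreme eigenvalues of a symmetric matrix are denoted by $\underline\lambda(\cdot)$ and $\overline\lambda(\cdot)$.

**Assumption 2.1.** The maps $f,B,h$ are differentiable and locally Lipschitz, and $B$ has full column rank. The parameter $\xi(t)$ lies in $\mathcal X_\xi$ and is Lipschitz with $\|\dot\xi\|\le1$.

The speed bound is implicit in [1], where a theorem about the case $\xi(t)=t$ is applied with the $\xi$-gradient in place of the time derivative.

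Let $\nu_N$ be the posterior mean defined in Section 2.1. The learned dynamics are
$$
\hat F(\xi,x,u)=f(x)+B(x)\big(u+\nu_N(\xi,x)\big).
$$
Write $\Omega(\rho,x)$ for the closed ball of radius $\rho$ about $x$.

**Assumption 2.2.** The plan satisfies $\dot x_d=\hat F(\xi,x_d,u_d)$ and $\|u_d\|\le\Delta_{u_d}$. Its tube $\mathcal O=\bigcup_t\Omega(\rho,x_d(t))$, with $\rho$ as in (3) below, lies in $\mathcal X$.

Put $B^\dagger=(B^\top B)^{-1}B^\top$, and fix constants such that on $\mathcal O$
$$
\|f\|\le\Delta_f,\qquad \|B\|\le\Delta_B,\qquad \|B^\dagger\|\le\Delta_{B^\dagger},\qquad \sum_i\|\partial_{x_i}B^\dagger\|\le\Delta_{B_x^\dagger}.
$$

**Problem Statement:** Show that, with high probability, the controller of Section 2.2 keeps $x(t)$ in $\Omega(\rho,x_d(t))$ and achieves the ultimate bound stated in [1].

### 2.1 Bayesian learning

Throughout, $v$ stands for either $\xi$ or $x$, with $n_\xi=l$ and $n_x=n$.

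**Assumption 2.3.** The components $h_i$ are independent samples of centered GPs with $C^2$ kernels $K_i$. For each $z'\in\mathcal Z$, the maps $K_i(\cdot,z')$ and $\nabla_vK_i(\cdot,z')$ are Lipschitz on $\mathcal Z$ with constants $L_{K_i}$ and $L^v_{K_i}$.

**Definition 2.1.** A sample $h$ *obeys the prior bounds* if, on $\mathcal Z$, we have $\|\nabla_vh\|\le\Delta_{h_v}$ and each $\nabla_vh_i$ is Lipschitz with constant $L^v_{h_i}$.

In [1], the constants $L^v_{K_i}$ and $L^v_{h_i}$ are written $\nabla_vL_{K_i}$ and $\nabla_v\Delta^i_{h_v}$. The first is introduced there through a diagonal block of the Hessian, and the second is left undefined. Both are used in [1, App. A] as Lipschitz constants in the full variable $z$, which is the meaning adopted here.

The data are values of $h$ at $z_1,\dots,z_N\in\mathcal Z$, corrupted by independent $\mathcal N(0,\sigma^2I)$ noise. Let $Y_i\in\mathbb R^N$ collect their $i$th components. The posterior mean has components
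$$
\nu_{i,N}(z)=\sum_{j=1}^Na_{ij}K_i(z,z_j),\qquad a_i=\big([K_i(z_j,z_{j'})]_{j,j'}+\sigma^2I\big)^{-1}Y_i .
$$
All probabilities refer to the posterior. Under it, the learning error
$$
g=h-\nu_N
$$
and its first partial derivatives are jointly Gaussian and centered. Let $\sigma_N(z)\in\mathbb R^m$ and $\Sigma^i_v(z)\in\mathbb R^{n_v}$ list the standard deviations of the entries of $g(z)$ and $\nabla_vg_i(z)$.

### 2.2 $\mathcal{CL}_1$ control

For a smooth metric $M(x)$ and a vector field $X$, set
$$
\mathcal D_XM=\partial_XM+M\frac{\partial X}{\partial x}+\frac{\partial X}{\partial x}^{\!\top}M,\qquad Z=M^{-1}(\mathcal D_fM+2\lambda M)M^{-1}.
$$
We state the control contraction metric conditions in the normalization of [6].

**Assumption 2.4.** There are positive constants $\lambda,\underline\alpha,\overline\alpha$ such that on $\mathcal X$, for every column $b_j$ of $B$ and every $y\in\mathbb R^n$,
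$$
\underline\alpha I\preceq M\preceq\overline\alpha I,\qquad \mathcal D_{b_j}M=0,\qquad B^\top y=0\ \Rightarrow\ y^\top Zy\le0 .
$$

The energy $\mathcal E=\mathcal E(x_d,x)$ is the minimum of $\int_0^1\gamma_s^\top M(\gamma)\gamma_s\,ds$ over curves in $\mathcal X$ from $x_d$ to $x$. Let $\gamma$ be a minimizer, and put
$$
y(s)=M(\gamma(s))\gamma_s(s),\qquad d=\sqrt{\mathcal E/\underline\alpha}.
$$
Thus $d$ is a multiple of the Riemannian distance. Since $\mathcal X$ is convex and $\gamma$ has constant Riemannian speed,
$$
\|x-x_d\|\le d\le\sqrt{\overline\alpha/\underline\alpha}\,\|x-x_d\|,\qquad \|y(s)\|\le\sqrt{\overline\alpha\,\underline\alpha}\;d. \tag{2}
$$
For chosen $\epsilon,\rho_a>0$, the tube radius is given by
$$
\rho_r=\sqrt{\overline\alpha/\underline\alpha}\,\|x_0-x_d(0)\|+\epsilon,\qquad \rho=\rho_r+\rho_a. \tag{3}
$$
The Euclidean length of $\gamma$ is at most $d$. If $d<\rho$, then $\gamma$ lies in the interior of $\Omega(\rho,x_d)\subset\mathcal X$, so it satisfies the geodesic equation
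$$
\frac{dy_j}{ds}=\tfrac12\gamma_s^\top(\partial_{x_j}M)\gamma_s. \tag{4}
$$

The input is $u=u_d+k+u_a$. The feedback $k$ is the vector of least norm satisfying
$$
y(1)^\top\hat F(\xi,x,u_d+k)-y(0)^\top\dot x_d\le-\lambda\mathcal E. \tag{5}
$$
With $\tilde x=\hat x-x$, the adaptive input $u_a$ is generated by
$$
\begin{aligned}
\dot{\hat x}&=\hat F(\xi,x,u+\hat\mu)+A_m\tilde x, & \hat x(0)&=x_0,\\
\dot{\hat\mu}&=\Gamma\operatorname{Proj}_{\hat{\mathcal H}}\big(\hat\mu,-B^\top P\tilde x\big), & \hat\mu(0)&\in\hat{\mathcal H},\\
\dot u_a&=-\omega(u_a+\hat\mu), & u_a(0)&=0.
\end{aligned} \tag{6}
$$
Here $\omega,\Gamma>0$, and $A_m^\top P+PA_m=-Q$ with $P,Q\succ0$. The set $\hat{\mathcal H}$ is the ball about the origin whose radius $\Delta_{\hat h}$ is specified below. The projection operator keeps $\hat\mu$ in $\hat{\mathcal H}$ and satisfies [5]
$$
(\hat\mu-\mu)^\top\big(\operatorname{Proj}_{\hat{\mathcal H}}(\hat\mu,\eta)-\eta\big)\le0\qquad\text{for all }\mu\in\hat{\mathcal H},\ \eta\in\mathbb R^m. \tag{7}
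$$
The last line of (6) is the filter $C(s)=\frac{\omega}{s+\omega}I$, for which the constants of [1] were derived [2, Sec. 4.3].

As in [1], existence of the closed-loop trajectory is presupposed. Our estimates apply to every absolutely continuous solution and every choice of minimizer $\gamma$. Relations involving time derivatives hold almost everywhere.

## 3 $\mathcal{CL}_1$-$\mathcal{GP}$: Tube Bounds without a Reference System

We first bound the learning error.

**Definition 3.1.** Fix $\delta\in(0,1)$ and $\tau>0$. Let $M_\tau$ be the least number of balls of radius $\tau$ that cover $\mathcal Z$. With $\hat\delta=1-(1-\delta)^{1/m}\le\delta$, put
$$
\beta=2\log\frac{mM_\tau}{\delta},\qquad \beta_v=2\log\frac{n_vmM_\tau}{\hat\delta},
$$
$$
L=\Delta_{h_x}+\Delta_{h_\xi}+\Big(N\sum_iL_{K_i}^2\|a_i\|^2\Big)^{1/2},\qquad L_i^v=L^v_{h_i}+\sqrt N\,L^v_{K_i}\|a_i\|.
$$
Let $\Delta_{\hat h},\Delta_{\hat h_\xi},\Delta_{\hat h_x}$ be any numbers such that, for all $z\in\mathcal Z$,
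$$
\Delta_{\hat h}\ge\sqrt\beta\,\|\sigma_N(z)\|+L\tau,\qquad
\Delta_{\hat h_v}\ge\Big(\sum_i\big(\sqrt{\beta_v}\,\|\Sigma_v^i(z)\|+L_i^v\tau\big)^2\Big)^{1/2}.
$$

The values in [1] qualify. They are the suprema of these expressions after nonnegative modulus-of-continuity terms have been added.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold, and suppose that*
$$
h\text{ obeys the prior bounds almost surely,}\quad\text{or}\quad mM_\tau\ge2. \tag{8}
$$
*There is an event $\mathcal A$ with $\Pr(\mathcal A)\ge1-\delta$ on which every sample obeying the prior bounds satisfies*
$$
\|g\|\le\Delta_{\hat h},\qquad \|\nabla_\xi g\|\le\Delta_{\hat h_\xi},\qquad \|\nabla_xg\|\le\Delta_{\hat h_x}\qquad\text{on }\mathcal Z. \tag{9}
$$

Appendix A contains the proof. The first alternative in (8) is the literal setting of [1], where the prior bounds are known constants valid for $h$, and it allows every $\delta$ and $\tau$. It is very restrictive, since a bounded Gaussian variable is constant. The second alternative is the useful one: the prior bounds may then fail with positive probability, as in [3], or depend on the sample.

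Next we show that the feedback is well defined and bounded.

**Lemma 3.1.** *Under Assumptions 2.1–2.4, the constraint (5) is feasible whenever $d<\rho$. Moreover,*
$$
\|k\|\le\rho\,\Delta_{\delta_u}\qquad\text{whenever }d<\rho \tag{10}
$$
*holds with $\Delta_{\delta_u}=\sqrt{\overline\alpha\,\underline\alpha}\,\sup_{\mathcal O}\|B^\dagger Z\|+\sup_{\mathcal X_\xi\times\mathcal O}\|\nabla_x\nu_N\|$.*

*Proof.* By (4), $\frac{d}{ds}\big(2y^\top X(\gamma)\big)=\gamma_s^\top(\mathcal D_XM)\gamma_s$ for any vector field $X$. Taking $X=b_j$ shows that $p=B(\gamma)^\top y$ is independent of $s$, which is the classical conservation law for Killing fields. Taking $X=f$ then turns (5) into
$$
\tfrac12\int_0^1y^\top Zy\,ds+p^\top\big(k+\nu_N(\xi,x)-\nu_N(\xi,x_d)\big)\le0 .
$$
Let $y_0=y-(B^\dagger)^\top p$ be the orthogonal projection of $y$ onto $\ker B^\top$. Since $y_0^\top Zy_0\le0$,
$$
y^\top Zy\le(y-y_0)^\top Z(y+y_0)=p^\top B^\dagger Z(y+y_0).
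$$
Hence the vector
$$
\nu_N(\xi,x_d)-\nu_N(\xi,x)-\tfrac12\int_0^1B^\dagger Z(y+y_0)\,ds
$$
is feasible. Its norm is at most $\rho\Delta_{\delta_u}$, by (2) and $\|y_0\|\le\|y\|$. ∎

For the rest of this section, $\Delta_{\delta_u}$ is *any* constant satisfying (10). For $\omega\ne2\lambda$, define
$$
\begin{aligned}
\Delta_{\dot x}&=\Delta_f+\sup_{\mathcal X_\xi\times\mathcal O}\|B\nu_N\|+\Delta_B\big(2\Delta_{\hat h}+\Delta_{u_d}+\rho\Delta_{\delta_u}\big),\\
\Lambda&=\Delta_{\hat h_\xi}+\Delta_{\hat h_x}\Delta_{\dot x},\\
\Delta_{\tilde x}&=\bigg(\frac{4\overline\lambda(P)\Delta_{\hat h}\Lambda}{\underline\lambda(P)\underline\lambda(Q)}+\frac{4\Delta_{\hat h}^2}{\underline\lambda(P)}\bigg)^{1/2},\\
\Delta_{\tilde\eta}&=\big(\Delta_{B_x^\dagger}\Delta_{\dot x}+(2\omega+\|A_m\|)\Delta_{B^\dagger}\big)\Delta_{\tilde x},\\
\Delta_\theta&=\Delta_B\overline\alpha\,\Delta_{\tilde\eta}/\lambda,\\
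\zeta_1&=2\rho\Delta_B\frac{\overline\alpha}{\underline\alpha}\bigg(\frac{\Delta_{\hat h}}{|2\lambda-\omega|}+\frac{\Lambda}{2\lambda\omega}\bigg).
\end{aligned}
$$
These are the formulas of [1], because $\|sC(s)\|_{\mathcal L_1}=2\omega$ and $\|I-C(s)\|_{\mathcal L_1}=2$. In particular, the speed bound $\Delta_{\dot x_r}$ used there for the reference system equals $\Delta_{\dot x}$.

We impose the tuning conditions
$$
\rho_r^2\ge\frac{\mathcal E(x_d(0),x_0)}{\underline\alpha}+\zeta_1,\qquad \sqrt\Gamma>\frac{\Delta_\theta}{\rho_a\,\underline\alpha}. \tag{11}
$$
The conditions in [1] involve two further constants $\zeta_2,\zeta_3\ge0$. They consist of the first inequality in (11), together with
$$
\underline\alpha>\zeta_2+\zeta_3,\qquad \sqrt\Gamma>\frac{\Delta_\theta}{\rho_a(\underline\alpha-\zeta_2-\zeta_3)}.
$$
They therefore imply (11), and the following result contains the corrected form of [1, Thm. 3.2].

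**Theorem 3.2.** *Let Assumptions 2.1–2.4 and condition (8) hold. Let $\Delta_{\delta_u}$ satisfy (10), for example with the value in Lemma 3.1, and let $\omega,\Gamma$ satisfy (11). On an event of probability at least $1-\delta$, if $h$ obeys the prior bounds, the closed loop (1), (5), (6) satisfies*
$$
x(t)\in\Omega(\rho,x_d(t))\subset\mathcal O\qquad\text{for all }t\ge0,
$$
*and*
$$
x(t)\in\Omega\big(\bar\mu(\omega,T)+\rho_a,\,x_d(t)\big)\subset\Omega(\rho,x_d(t))\qquad\text{for all }t\ge T>0,
$$
*where*
$$
\bar\mu(\omega,T)=\sqrt{e^{-2\lambda T}\mathcal E(x_d(0),x_0)/\underline\alpha+\zeta_1}.
$$

*Proof.* By Theorem 3.1 it suffices to treat a fixed $h$ satisfying (9). Write $g(t)=g(\xi(t),x(t))$, and put $w=u_a+g$ and $\tilde\mu=\hat\mu-g$. Equations (1) and (6) give
$$
\dot x=\hat F(\xi,x,u_d+k)+Bw,\qquad \dot{\tilde x}=A_m\tilde x+B\tilde\mu,\qquad \dot w=-\omega(w+\tilde\mu)+\dot g. \tag{12}
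$$
By (2) and (3), $d(0)<\rho$. Let $[0,t^*)$ be the maximal interval on which $x\in\mathcal X$ and $d<\rho$. We work on this interval, where $x\in\mathcal O$.

Both $\hat\mu$ and $g$ have norm at most $\Delta_{\hat h}$, and so does $u_a$ by the last line of (6). Hence $\|w\|,\|\tilde\mu\|\le2\Delta_{\hat h}$. From (10) and (12) we get $\|\dot x\|\le\Delta_{\dot x}$, and the chain rule gives $\|\dot g\|\le\Lambda$.

*Step 1: the prediction error.* Let $V=\Gamma\tilde x^\top P\tilde x+\|\tilde\mu\|^2$. By (12), and (7) with $\mu=g$,
$$
\dot V\le-\Gamma\tilde x^\top Q\tilde x-2\tilde\mu^\top\dot g
\le-\frac{\underline\lambda(Q)}{\overline\lambda(P)}\big(V-4\Delta_{\hat h}^2\big)+4\Delta_{\hat h}\Lambda
=-\frac{\underline\lambda(Q)}{\overline\lambda(P)}\big(V-\underline\lambda(P)\Delta_{\tilde x}^2\big).
$$
Since $V(0)\le4\Delta_{\hat h}^2\le\underline\lambda(P)\Delta_{\tilde x}^2$, the function $V$ never exceeds $\underline\lambda(P)\Delta_{\tilde x}^2$. Thus $\|\tilde x\|\le\Delta_{\tilde x}/\sqrt\Gamma$.

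*Step 2: the uncompensated input.* Let $q=w+\omega B^\dagger\tilde x$. Because $B^\dagger B=I$, the terms in $\tilde\mu$ cancel when we differentiate using (12):
$$
\dot q=-\omega q+\dot g+\omega\Big(\frac{dB^\dagger}{dt}+B^\dagger A_m+\omega B^\dagger\Big)\tilde x,\qquad q(0)=g(0).
$$
Variation of constants and Step 1 give
$$
\|q\|\le\Delta_{\hat h}e^{-\omega t}+\frac\Lambda\omega+\big(\Delta_{B_x^\dagger}\Delta_{\dot x}+(\omega+\|A_m\|)\Delta_{B^\dagger}\big)\frac{\Delta_{\tilde x}}{\sqrt\Gamma}.
$$
Since $\|w\|\le\|q\|+\omega\Delta_{B^\dagger}\|\tilde x\|$, we conclude that
$$
\|w\|\le\Delta_{\hat h}e^{-\omega t}+\frac\Lambda\omega+\frac{\Delta_{\tilde\eta}}{\sqrt\Gamma}. \tag{13}
$$

*Step 3: the tracking error.* The distance is Lipschitz in its endpoints by (2), so $d(t)$ is absolutely continuous. Fix a time $t$ at which $x$, $x_d$ and $d$ are differentiable. For $t'$ near $t$, the curve
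$$
\gamma(s)+(1-s)\big(x_d(t')-x_d(t)\big)+s\big(x(t')-x(t)\big)
$$
lies in $\mathcal X$ and has energy at least $\mathcal E(t')$, with equality at $t'=t$. The two energies therefore have the same derivative at $t$. Integrating by parts with (4), and then using (5) and (12), we obtain
$$
\tfrac12\dot{\mathcal E}=y(1)^\top\dot x-y(0)^\top\dot x_d\le-\lambda\mathcal E+y(1)^\top Bw .
$$
By (2), wherever $d>0$,
$$
\dot d\le-\lambda d+\Delta_B\sqrt{\overline\alpha/\underline\alpha}\,\|w\|. \tag{14}
$$

Put $r_a=\Delta_\theta/(\underline\alpha\sqrt\Gamma)$, so that $r_a<\rho_a$ by (11). Insert (13) into (14), and enlarge $\sqrt{\overline\alpha/\underline\alpha}$ to $\overline\alpha/\underline\alpha$. The last term of (13) then contributes exactly $\lambda r_a$. Hence $r=\max\{d-r_a,0\}$, which is less than $\rho$, satisfies
$$
\frac{d}{dt}r^2\le-2\lambda r^2+2\rho\Delta_B\frac{\overline\alpha}{\underline\alpha}\Big(\Delta_{\hat h}e^{-\omega t}+\frac\Lambda\omega\Big).
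$$
Since $\int_0^te^{-2\lambda(t-t')}e^{-\omega t'}dt'\le1/|2\lambda-\omega|$, integration gives $r(t)^2\le e^{-2\lambda t}d(0)^2+\zeta_1$. By (2) and (11),
$$
\|x(t)-x_d(t)\|\le d(t)\le\bar\mu(\omega,t)+r_a\le\rho_r+r_a<\rho. \tag{15}
$$

If $t^*$ were finite, continuity would give $d(t^*)<\rho$. Then $x(t^*)$ would be interior to $\mathcal X$ and the interval could be extended, a contradiction. So (15) holds for all $t\ge0$. Both assertions follow, because $\bar\mu(\omega,\cdot)$ is nonincreasing and at most $\rho_r$. ∎

The same proof gives two further facts. If $\|\dot\xi\|\le\Delta_{\dot\xi}$ in place of $\|\dot\xi\|\le1$, the theorem holds with $\Lambda=\Delta_{\dot\xi}\Delta_{\hat h_\xi}+\Delta_{\hat h_x}\Delta_{\dot x}$. Also, in the setting of the theorem, integrating (14) directly gives
$$
\limsup_{t\to\infty}\|x-x_d\|\le\frac{\Delta_B}{\lambda}\sqrt{\frac{\overline\alpha}{\underline\alpha}}\,\Big(\frac\Lambda\omega+\frac{\Delta_{\tilde\eta}}{\sqrt\Gamma}\Big).
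$$
For a fixed tube, the filter term here is of order $\omega^{-1}$, whereas $\sqrt{\zeta_1}$ is of order $\omega^{-1/2}$.

## 4 Examples

These examples explain the two corrections and condition (8). They play no part in the proof. There are no data, so $\nu_N=0$. In the first two we take $x_0=0$, $x_d\equiv0$, $u_d\equiv0$ and $\lambda=1$.

**Example 4.1** (The feedback constant). The value printed in [1], which goes back to [7], is
$$
\Delta_{\delta_u}=\frac12\sup_{\mathcal O}\frac{\overline\lambda(R^{-\top}ZR^{-1})}{\underline\sigma_{>0}(B^\top R^{-1})},\qquad R^\top R=M^{-1},
$$
where $\underline\sigma_{>0}$ is the least nonzero singular value. Take $n=m=1$, $f(x)=-cx$, $B=1$ and $M\equiv\underline\alpha=\overline\alpha/2$. The printed value is $(1-c)/\sqrt{\underline\alpha}$. For $c=0$ the feedback is $k=-x$, so (10) fails as soon as $\underline\alpha>1$.

For $c=2$ the printed theorem itself fails. Here $k=0$. Let $\rho=1$, $\xi\equiv0$ and $K_1\equiv1$, so that $h$ is a standard normal constant. The admissible choices $\tau=\frac12$, $L^x_{h_1}=2$ and $L^\xi_{h_1}=0$ give $\Delta_{\hat h_x}=1$ and $\Delta_{\hat h_\xi}=0$. With $\Delta_f=2$ we get
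$$
\Lambda=2+2\Delta_{\hat h}-1/\sqrt{\underline\alpha}.
$$
For each $\omega>2$, choose $\underline\alpha$ so that $\Lambda=-2\omega\Delta_{\hat h}/(\omega-2)$. Then $\zeta_1=0$. This $\underline\alpha$ has a positive limit as $\omega\to\infty$, and the formulas of [1] give $\zeta_2=0$ and $\zeta_3=O(1/\omega)$. Fix $\omega$ with $\zeta_3<\underline\alpha$. Take $P=1$, and take $Q=-2A_m$ large enough that $\Delta_{\tilde x}$ is real and positive.

For any $\rho_a\in(0,1)$ and $\epsilon=1-\rho_a$, all tuning conditions of [1] now hold once $\Gamma$ is large. The printed theorem then asserts that $|x(t)|\le\rho_a$ for all $t$, with probability at least $1-\delta$. However, $\dot x=-2x+u_a+h$ and $|u_a(t)|\le\omega\Delta_{\hat h}t$. Integrating over $[0,\sqrt{\rho_a}]$ shows that this event forces
$$
|h|\le(3+\omega\Delta_{\hat h})\sqrt{\rho_a}.
$$
The probability of this inequality tends to zero with $\rho_a$.

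**Example 4.2** (A fast parameter). Take $n=m=2$, $B=M=I$ and $f(x)=(\vartheta J-I)x$, where $J$ is rotation by $\pi/2$. Then $Z=0$, $k=0$ and $\Delta_{\delta_u}=0$. Let $\xi(t)=\cos\vartheta t$, and let $h=(G\xi,0)$ near $\mathcal Z$, with $G$ standard normal.

We may take $\Delta_{\hat h_x}=0$, and the tuning conditions of [1] are then independent of $\vartheta$. Fix a large $\Delta_{h_\xi}$, a small $\rho$, and admissible $\omega,\Gamma$. Both $u_a$ and $\dot u_a$ are bounded independently of $\vartheta$, so integration by parts shows that $u_a$ contributes $O(1/\vartheta)$ to $x(1)$. The uncertainty is resonant, and variation of constants gives
$$
\|x(1)\|\to\tfrac12(1-e^{-1})|G|\qquad\text{as }\vartheta\to\infty .
$$
Thus, with probability close to one, the sample obeys the prior bounds and the state leaves the tube.

**Example 4.3** (A one-point grid). Let $l=m=n=1$, $\delta=\frac12$ and $h=G_0+G_1\xi+G_2x$, with independent standard normal coefficients. Take $L^v_{h_1}=L^v_{K_1}=0$ and $\Delta_{h_v}$ large, and let $\mathcal Z$ lie in the ball of radius $\tau$ about the origin. As $\tau\to0$, the probability of (9) with the constants of [1] tends to
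$$
\Pr\{|G_0|\le\sqrt{2\log2}\}^3<0.45 .
$$
So condition (8) cannot be dropped from Theorem 3.1. We make no claim about Theorem 3.2 when (8) fails.

## 5 Conclusion

The corrected $\mathcal{CL}_1$-$\mathcal{GP}$ certificate follows from successive estimates of the prediction error, the uncompensated input and the distance to the plan. All three are taken along the actual trajectory. This removes the reference system, together with the constants $\zeta_2,\zeta_3$ that came from comparing it with the closed loop. The learning part requires only Gaussian bounds on a grid and Lipschitz continuity of the learning error and its gradients.

## Appendix A. Proof of Theorem 3.1

Let $\Phi(c)=\Pr\{|G|\le c\}$, where $G$ is standard normal. Šidák's inequality [11] states that jointly Gaussian centered variables $X_j$, with standard deviations $s_j\ge0$ and arbitrary correlations, satisfy
$$
\Pr\{|X_j|\le c_js_j\text{ for all }j\}\ge\prod_j\Phi(c_j)
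$$
for any finite family of thresholds $c_j>0$. This inequality and the next lemma serve only to obtain $1-\delta$ where a union bound would give $1-3\delta$.

**Lemma A.1.** *If $\ell\ge2$ and $c\ge\sqrt{2\log(\ell/\delta)}$, then $\Phi(c)^{3\ell}\ge1-\delta$.*

*Proof.* It suffices to show that $\psi(c)=\Phi(c)^6+2e^{-c^2/2}\ge1$ on $[0,\infty)$. Bernoulli's inequality then gives $\Phi(c)^{3\ell}\ge(1-2\delta/\ell)^{\ell/2}\ge1-\delta$.

We have $\psi>1$ on $[0,1]$, and $\psi(c)\to1$ as $c\to\infty$. If the claim failed, $\psi$ would attain a minimum below one at some $c>1$. There $\psi'(c)=0$ gives $\Phi^5=c\sqrt{\pi/18}>5c/12$, so $c<12/5$. By the arithmetic–geometric mean inequality,
$$
\Phi^6\ge\frac{6\Phi^5-1}{5}>\frac c2-\frac15 .
$$
The function $e^{-c^2/2}$ is convex on $[1,\infty)$, so it lies above its tangent at $c=2$:
$$
2e^{-c^2/2}\ge2e^{-2}(5-2c)>\frac54-\frac c2 .
$$
Adding the two inequalities gives $\psi(c)>1$, a contradiction. ∎

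*Proof of Theorem 3.1.* Cover $\mathcal Z$ by $M_\tau$ balls of radius $\tau$. Their centers may be taken in $\mathcal Z$, since projection onto a closed convex set is nonexpansive. Consider three families of centered Gaussian variables: the entries of $g$, of $\nabla_\xi g$ and of $\nabla_xg$ at these centers. Let $\mathcal A$ be the event that each variable lies within $c$ standard deviations of zero, where $c=\sqrt\beta,\sqrt{\beta_\xi},\sqrt{\beta_x}$ respectively.

The families have sizes $\ell=mM_\tau,\ lmM_\tau,\ nmM_\tau$, and in each case $c\ge\sqrt{2\log(\ell/\delta)}$. If $mM_\tau\ge2$, Šidák's inequality and Lemma A.1 give
$$
\Pr(\mathcal A)\ge\big((1-\delta)^{1/3}\big)^3=1-\delta .
$$
If instead the prior bounds hold almost surely, the last two families consist of bounded centered Gaussian variables, which vanish almost surely. A union bound over the first family then gives $\Pr(\mathcal A)\ge1-mM_\tau e^{-\beta/2}=1-\delta$.

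Now let $h$ obey the prior bounds. Since $\sum_j|a_{ij}|\le\sqrt N\|a_i\|$, the formula for $\nu_N$ shows that $g$ is $L$-Lipschitz and $\nabla_vg_i$ is $L_i^v$-Lipschitz on the convex set $\mathcal Z$. Given $z\in\mathcal Z$, choose a center $z'$ within distance $\tau$. On $\mathcal A$,
$$
\|g(z)\|\le\sqrt\beta\,\|\sigma_N(z')\|+L\tau\le\Delta_{\hat h},
$$
and
$$
\|\nabla_vg(z)\|^2\le\sum_i\|\nabla_vg_i(z)\|^2\le\sum_i\big(\sqrt{\beta_v}\,\|\Sigma_v^i(z')\|+L_i^v\tau\big)^2\le\Delta_{\hat h_v}^2 .
$$
In both lines, the last step is Definition 3.1 applied at $z'$. This proves (9). ∎
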